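# Mistake Bounds Can Be Superlinear in the Threshold Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Shelah and Hodges, a hypothesis class that contains few thresholds can be learned online with few mistakes. The optimal form of this theorem has been open since 1981, and to our knowledge no lower bound better than linear was known. We prove that the relation is not linear: there are binary classes with threshold dimension at most $k$ and Littlestone dimension $\Omega(k\log\log k)$. For any fixed number $K$ of labels, we show that the largest possible Littlestone dimension lies between $k^{\binom K2-o(1)}$ and $k^{\binom K2+3+o(1)}$. For real-valued classes, we show that no polynomial bound holds at any fixed margin. The multiclass and real-valued lower bounds remain valid when the learner receives the whole unlabeled sequence in advance.

## 1 Introduction

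Thresholds are the standard example of a class that is easy to learn from random examples and hard to learn online. They are also the only example, in a qualitative sense: a binary class has an infinite mistake bound exactly when it contains arbitrarily many thresholds (Shelah, 1978; Hodges, 1981; Littlestone, 1988). This fact allows a hardness result for thresholds to be transferred to every class. It has been used in this way for private learning (Alon, Livni, Malliaris and Moran, 2019) and for online learning with unlabeled data (Hanneke, Moran and Shafer, 2023).

The transfer loses a great deal quantitatively. To determine how much unlabeled data can help an online learner, Chase, Hanneke, Moran and Shafer (2025) worked directly with mistake trees. A mistake tree prescribes the values of each hypothesis along one path only. Their work shows that the remaining, *off-path* values can change the behavior of a class substantially. This suggests revisiting the role of thresholds.

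**Question 1.** *How much of the difficulty of online learning is explained by thresholds?*

The class of all binary functions on $k$ points has threshold dimension $k$ and mistake bound $k$. The strongest answer one could hope for is that this example is essentially the worst.

**Question 2.** *Can every class of threshold dimension $k$ be learned with $O(k)$ mistakes? What happens when there are more than two labels?*

We answer the first part negatively. We then show that the gap is polynomial from three labels on, and superpolynomial for real labels.

### 1.1 Setting: *Mistakes* vs. *Thresholds*

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. In each round of *standard* online learning, an adversary presents a point, the learner predicts its label, and the adversary reveals the label. All revealed labels must agree with some member of $\mathcal H$. The optimal worst-case number of mistakes of a deterministic learner is the Littlestone dimension $\mathrm{LD}(\mathcal H)$ (Littlestone, 1988; Daniely et al., 2015).

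In *transductive* online learning (Ben-David, Kushilevitz and Mansour, 1997), the sequence of points is announced before the first round. The optimal mistake bound $M_{\mathrm{tr}}(\mathcal H)$ is then at most $\mathrm{LD}(\mathcal H)$.

The *threshold dimension* $\mathrm{TD}(\mathcal H)$ is the largest $k$ for which there are labels $y_0\ne y_1$, points $x_1,\dots,x_k$ and functions $g_0,\dots,g_k\in\mathcal H$ with
$$g_j(x_i)=\begin{cases}y_1& i\le j,\\ y_0& i>j.\end{cases}$$
Such a configuration is a *ladder* of length $k$.

For real labels and a margin $\gamma>0$, we require instead that there be numbers $\theta_1,\dots,\theta_k$ with $g_j(x_i)\ge\theta_i+\gamma$ for $i\le j$ and $g_j(x_i)\le\theta_i$ for $i>j$. The largest such $k$ is denoted $\mathrm{TD}_\gamma(\mathcal H)$.

Our object of study is
$$F_K(k)=\sup\{\mathrm{LD}(\mathcal H):\ |\mathcal Y|=K,\ \mathrm{TD}(\mathcal H)\le k\}.$$

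### 1.2 Main Results

**Theorem 1.1 (Main result).** *For every sufficiently large $d$ there is a binary class $\mathcal H$ with*
$$\mathrm{LD}(\mathcal H)=d\qquad\text{and}\qquad \mathrm{TD}(\mathcal H)=O\!\left(\frac{d}{\log\log d}\right).$$
*Consequently, $F_2(k)=\Omega(k\log\log k)$.*

In the language of model theory, the 2-rank of a relation is not bounded by any constant multiple of its ladder index.

For more labels, we determine the exponent of $F_K$ up to an additive constant that does not depend on $K$.

**Theorem 1.2 (Finitely many labels).** *For every fixed $K\ge2$,*
$$k^{\binom K2-o(1)}\ \le\ F_K(k)\ \le\ O\!\left(k^{\binom K2+3}\log k\right).$$
*The classes in the lower bound satisfy $M_{\mathrm{tr}}(\mathcal H)=\mathrm{LD}(\mathcal H)$.*

**Theorem 1.3 (Real labels).** *Fix an integer $M\ge2$. For every sufficiently large $d$ there is a class $\mathcal H\subseteq[0,1]^{\mathcal X}$ such that:*

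1. *$\mathcal H$ shatters a tree of depth $d$ using the labels $0$ and $1$, and a transductive adversary can force total absolute loss at least $d/2$.*
2. *$\mathrm{TD}_\gamma(\mathcal H)\le 2^{10(\log d)^{M/(M+1)}}=d^{o(1)}$ for every $\gamma>1/M$.*

Thus the sequential fat-shattering dimension is not polynomially bounded by the number of thresholds, even if the thresholds may have an arbitrarily small constant margin.

We do not prove an upper bound matching Theorem 1.1, and that theorem concerns the standard mistake bound only. Section 3 lists the remaining questions.

### 1.3 Related Works

The correspondence between trees and ladders is due to Shelah (1978). Hodges (1981) gave the bound $F_2(k)\le2^{O(k)}$, which underlies, among other results, the regularity lemma for stable graphs (Malliaris and Shelah, 2014). A recent preprint (arXiv:2612.17912) obtains a polynomial bound for binary relations. We therefore claim no novelty for the case $K=2$ of the upper bound in Theorem 1.2. Its purpose is to show that the exponent $\binom K2$ is nearly correct.

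Multiclass thresholds were studied by Jung, Kim and Tewari (2020) and by Hanneke, Moran and Shafer (2023). Real-valued versions of Hodges' theorem were proved by Daskalakis and Golowich (2022), Anderson and Benedikt (2025), and Conant and Terry (2026).

Our starting point is the construction of Chase, Hanneke, Moran and Shafer (2025). They fill the off-path values of a tree with independent sparse bits, and they motivate this choice by one-hot encodings. We use actual one-hot encodings, since the dependence between their bits is essential here. The family of sets with one element in each of many blocks is also the standard example showing that a logarithm is needed in the robust sunflower lemma (Alweiss, Lovett, Wu and Zhang, 2021).

The products of random colorings in Section 7 come from Ramsey theory. In particular, using one factor for each pair of colors is an idea from work on the Erdős–Hajnal problem for rainbow triangles (see Fox, Grinshpun and Pach, 2015). The covering argument in Claim 8.2 is that of Dudley (1978).

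## 2 Technical Overview

This section is informal, and none of the proofs relies on it.

### 2.1 Ladders along a Path

Take a tree of depth $d$ with one hypothesis per branch, and set all off-path values to $0$. Fix a branch, and consider the nodes at which it takes the edge labeled $1$. A hypothesis that leaves the branch at level $s$ gives these nodes the label $1$ above level $s$ and $0$ below it. So these nodes form a ladder.

To destroy such ladders we must add off-path ones. The difficulty is that the added ones tend to create other ladders.

### 2.2 Proof Ideas for Two Labels

Two natural attempts fail. If the off-path ones are independent and rare, they are easy to avoid. Exponentially many hypotheses leave the branch at level $s$, and some of them miss all the nodes of the ladder. If instead all these hypotheses share their off-path ones, then a whole subtree agrees on the nodes of its sibling. Ladders from the two subtrees can then be concatenated.

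We therefore need ones that are *unavoidable* but *not shared*. Each level $s$ is assigned several small sets of deeper levels, called blocks. A hypothesis that leaves a branch at level $s$ places exactly one $1$ on that branch in each of these blocks, at a random position.

The blocks are chosen so that every long ladder along a branch contains an entire block belonging to one of its own hypotheses. That hypothesis spoils the ladder wherever its $1$ falls. At the same time, different hypotheses choose their positions independently, so many hypotheses cannot have many off-path ones in common. This forces most of any long ladder to lie along a single branch.

### 2.3 Proof Ideas for More Labels

A ladder uses only two labels, so a third label can spoil it without contributing to it. This lets us use off-path labels that depend only on two levels: the level of the node, and the level at which the hypothesis left the path to it. Such labels reveal nothing about the deeper bits of the hypothesis, which is why they do not help a transductive learner.

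We write levels in base $N$ and let the first differing digit determine the label. Ladder lengths are then essentially multiplicative over digits. With $K$ labels, each digit is made useful to just one of the $\binom K2$ pairs. With real labels, we make the values so rapidly decreasing in probability that landing inside any margin is far more likely than landing above it.

### 2.4 Proof Ideas for the Upper Bound

We track the *product*, over all pairs of labels, of the longest ladder lengths. A covering argument finds two large sets of hypotheses, each nearly unanimous on the paths of the other. We divide the nodes according to the label they receive from the other set, recurse, and concatenate the resulting ladders. An elementary inequality shows that the product loses nothing in this step.

### 2.5 Some Intuition for the Quantity $\log\log d$

Suppose the blocks have size $q$. Prescribing the position of one off-path $1$ costs $\log q$ bits, and a hypothesis has $d$ bits of freedom. So off-path ones should support ladders of length about $d/\log q$, and we want $q$ to be large.

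However, a random half of the levels contains a given block with probability $2^{-q}$, and there are only $\mathrm{poly}(d)$ blocks. For the blocks to be unavoidable we need $q=O(\log d)$. Together these constraints give $d/\log\log d$.

## 3 Directions for Future Work

1. Is $F_2(k)=\Theta(k\log\log k)$? The theorem of Frankston, Kahn, Narayanan and Park (2021) on spread families suggests that the constraint $q=O(\log d)$ is not specific to our blocks.
2. Is $M_{\mathrm{tr}}(\mathcal H)=O(\mathrm{TD}(\mathcal H))$ for binary classes? If so, the gap in Theorem 1.1 would disappear once the learner has the unlabeled data.
3. Is $F_K(k)=k^{\binom K2+o(1)}$ for every $K\geq3$?

## 4 Organization

Section 5 fixes notation. Section 6 proves Theorem 1.1. Section 7 proves Theorem 1.3 and the lower bound in Theorem 1.2. Section 8 proves the upper bound in Theorem 1.2. These three sections can be read independently.

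## 5 Preliminaries

### 5.1 Trees

Logarithms are to base $2$. In the tree of depth $d$, a *node* is a binary string $u$ of length less than $d$, and its *level* is $|u|$. A *branch* is a string $b\in\{0,1\}^d$.

We write $u\preceq v$ if $u$ is a prefix of $v$, and then say that $v$ *extends* $u$. The longest common prefix of $u$ and $v$ is $u\wedge v$, and $b_{\le t}$ is the prefix of $b$ of length $t$. The nodes $u\preceq b$ are *on-path* for $b$, and they form the set $\mathrm{path}(b)$. All other nodes are *off-path* for $b$.

### 5.2 Littlestone Dimension

Assign a point to each node, and two distinct labels to the two edges leaving it. The tree is *shattered* by $\mathcal H$ if, for each branch $b$, some $h_b\in\mathcal H$ gives every point on $\mathrm{path}(b)$ the label of the edge that $b$ takes. We write $h_b(u)$ for the value of $h_b$ at the point assigned to $u$.

$\mathrm{LD}(\mathcal H)$ is the largest depth of a shattered tree. It is at most $\log|\mathcal H|$.

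### 5.3 Ladders

For disjoint sets $Y_0,Y_1\subseteq\mathcal Y$, a *$(Y_0,Y_1)$-ladder* of length $k$ consists of points $x_1,\dots,x_k$ and functions $g_0,\dots,g_k\in\mathcal H$ such that $g_j(x_i)\in Y_1$ for $i\le j$ and $g_j(x_i)\in Y_0$ for $i>j$.

We use three immediate facts:

- The points are distinct, and the functions have distinct restrictions to them.
- Every subset of the points carries a ladder.
- Reversing the order exchanges the roles of $Y_0$ and $Y_1$.

## 6 Lower Bound for Two Labels

### 6.1 Statement

**Theorem 6.1.** *For every sufficiently large $d$ there is a binary class $\mathcal H$ with $\mathrm{LD}(\mathcal H)=d$ and $\mathrm{TD}(\mathcal H)\le70\,d/\log\log d$.*

Taking $d=\lfloor k\log\log k/70\rfloor$ gives $F_2(k)=\Omega(k\log\log k)$, and hence Theorem 1.1.

Throughout this section $d$ is large, and
$$r=\left\lfloor\tfrac12\log\log d\right\rfloor,\qquad q=2^r,\qquad w=rq,\qquad n=\lfloor d/w\rfloor,\qquad m=\lceil 9d/r\rceil .$$
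In particular, $r\ge4$ and $w\le\frac12\log d$. For $0\le j<n$, the $j$-th *window* is the set of levels $I_j=\{jw,\dots,jw+w-1\}$.

### 6.2 Hypothesis Class

We first choose the blocks.

**Lemma 6.2 (Blocks are unavoidable).** *There are sets $B(s,j)\subseteq I_j$ of size $q$, one for each window $j$ and each level $s<jw$, with the following property. Let $S,S'$ be sets of levels with*
$$|S|\ge d/r,\qquad |S'|\ge3d/r,\qquad \max S<\min S'.$$
*Then $B(s,j)\subseteq S'$ for some $s\in S$ and some window $j$ with $s<jw$.*

*Proof.* Choose the blocks uniformly and independently, and fix $S,S'$. Call a window $j$ *useful* if $jw>\max S$ and $|I_j\cap S'|\ge q$.

The windows that meet $S'$ in fewer than $q$ levels contain at most $nq\le d/r$ elements of $S'$. At most $2w$ further elements lie in the window of $\max S$ or beyond the last window. Hence useful windows contain at least $2d/r-2w\ge d/r$ elements of $S'$, and there are at least $d/(rw)$ useful windows.

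For each $s\in S$ and each useful $j$, the event $B(s,j)\subseteq S'$ has probability at least $2^{-w}\ge d^{-1/2}$. These events are independent. The probability that none occurs is at most
$$\exp\!\left(-\frac{d^{3/2}}{r^2w}\right)<4^{-d}.$$
A union bound over the at most $4^d$ pairs $(S,S')$ completes the proof. ∎

Fix such blocks. An *anchor* is a node $z$ of level $jw$ for some window $j$. For $t\in I_j$, the corresponding *slice* is
$$R(z,t)=\{u:\ z\preceq u,\ |u|=t\}.$$
Distinct slices are disjoint.

For each branch $b$, and each anchor $z$ of level $jw$ that is off-path for $b$, we will choose a level
$$\tau(b,z)\in B(|b\wedge z|,\,j).$$
We say that $b$ *marks* the slice $R(z,\tau(b,z))$ and all nodes in it. These nodes are off-path for $b$. Note that $b$ marks at most one slice of each anchor.

**Lemma 6.3 (Marks are not shared).** *The levels $\tau(b,z)$ can be chosen so that, for any $m$ distinct branches, fewer than $m$ slices are marked by at least half of them.*

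*Proof.* Choose the levels uniformly and independently from their blocks. Fix a set of $p$ pairs, each consisting of a branch and a slice. The probability that the branch marks the slice in every pair is at most $q^{-p}$. Indeed, it is zero if two pairs have the same branch and the same anchor. Otherwise the $p$ events are independent, and each has probability at most $1/q$.

A violation of the lemma gives $m$ branches, $m$ slices, and at least $m^2/2$ marking pairs among them. There are at most $2^d$ branches and at most $2^d$ slices. So the probability of a violation is at most
$$2^{2dm}\cdot2^{m^2}\cdot2^{-rm^2/2}\le2^{2dm-rm^2/4}<1,$$
using $r\ge4$ and $rm\ge9d$. ∎

Fix such a choice. The domain is the set of nodes, and $\mathcal H=\{h_b:b\in\{0,1\}^d\}$, where
$$h_b(u)=\begin{cases}b_{|u|+1}&\text{if }u\preceq b,\\1&\text{if $b$ marks }u,\\0&\text{otherwise.}\end{cases}$$
This class shatters the tree and has $2^d$ members, so $\mathrm{LD}(\mathcal H)=d$.

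### 6.3 Analysis

Fix a ladder of length $k\ge m$. It consists of nodes $x_1,\dots,x_k$ and branches $b^0,\dots,b^k$ such that $h_{b^j}(x_i)=1$ exactly when $i\le j$.

**Claim 6.4.** *Each slice contains at most two nodes of the ladder.*

*Proof.* Suppose that $x_i,x_j,x_l$ lie in one slice, with $i<j<l$. The function $h_{b^j}$ labels both $x_i$ and $x_j$ with $1$. These nodes have the same level, so one of them is off-path for $b^j$. Hence $b^j$ marks the slice. This gives $h_{b^j}(x_l)=1$, a contradiction. ∎

**Claim 6.5.** *There are a branch $p$ and a set $C\subseteq\mathrm{path}(p)$ of at least $k-3m$ ladder nodes such that $h_p(x)=1$ for all $x\in C$.*

*Proof.* Let $W$ be the set of the last $m$ branches of the ladder. All of them label $x_1,\dots,x_{k-m}$ with $1$. Let $C$ consist of those of these nodes that are on-path for more than half of $W$.

Each of the other nodes among $x_1,\dots,x_{k-m}$ lies in a slice marked by at least half of $W$. By Lemma 6.3 and Claim 6.4, there are at most $2m$ such nodes. Thus $|C|\ge k-3m$.

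Any two nodes of $C$ are on-path for a common branch, so one extends the other. Take $p\in W$ passing through the deepest node of $C$, or any $p$ if $C$ is empty. ∎

From each window that meets the levels of $C$, remove the node of $C$ with the smallest index in the ladder. Let $C'$ be the remaining set, so that
$$|C'|\ge k-3m-n.\tag{1}$$

**Claim 6.6.** *No branch of the ladder marks a node of $C'$.*

*Proof.* Suppose that a ladder branch $b$ marks $x\in C'$, where $|x|\in I_j$. Then the anchor $z=p_{\le jw}$ is off-path for $b$.

Let $x'$ be the node removed from window $j$. Its index is smaller than that of $x$, so $h_b(x')=1$. Since $x'$ extends $z$, it is off-path for $b$, and hence $b$ marks it. But $x$ and $x'$ are distinct nodes of $\mathrm{path}(p)$, so they have different levels. Thus $b$ marks two slices of the anchor $z$, which is impossible. ∎

### 6.4 Proof

*Proof of Theorem 6.1.* For a branch $b$, let $s(b)=|b\wedge p|$. Let $b$ be a ladder branch and let $x\in C'$.

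- If $|x|<s(b)$, then $b$ takes the same edge at $x$ as $p$, so $h_b(x)=1$.
- If $|x|=s(b)$, then $b$ takes the other edge, so $h_b(x)=0$.
- If $|x|>s(b)$, then $x$ is off-path for $b$, so $h_b(x)=0$ by Claim 6.6.

List $C'$ in ladder order as $u_1,\dots,u_\ell$. Let $a^i$ be the ladder branch with the same ladder index as $u_i$. It labels $u_i$ with $1$ and $u_{i+1}$ with $0$. Therefore
$$|u_i|<s(a^i)\le|u_{i+1}|\qquad(1\le i<\ell).\tag{2}$$

Let $e=\lceil d/r\rceil$, and suppose that $\ell\ge e+1+3d/r$. By (2), the sets
$$S=\{s(a^1),\dots,s(a^e)\},\qquad S'=\{|u_{e+2}|,\dots,|u_\ell|\}$$
satisfy the hypotheses of Lemma 6.2. So there are $i\le e$ and a window $j$ with $s(a^i)<jw$ and $B(s(a^i),j)\subseteq S'$.

The anchor $z=p_{\le jw}$ is off-path for $a^i$, and $|a^i\wedge z|=s(a^i)$. Hence $t=\tau(a^i,z)$ belongs to $S'$. It follows that $a^i$ marks the node $p_{\le t}\in C'$, contradicting Claim 6.6.

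Thus $\ell\le4d/r+2$. By (1),
$$k\le\ell+3m+n\le\frac{32d}r+5\le\frac{70\,d}{\log\log d}.$$
Ladders of length less than $m$ satisfy this bound as well. ∎

## 7 Lower Bounds for More Labels

### 7.1 Statement

We prove Theorem 1.3 and the following result, which implies the lower bound in Theorem 1.2.

**Theorem 7.1.** *Fix $K\ge2$ and let $P=\binom K2$. For every sufficiently large $d$ there is a class with $K$ labels such that $M_{\mathrm{tr}}(\mathcal H)=\mathrm{LD}(\mathcal H)=d$ and $\mathrm{TD}(\mathcal H)\le d^{1/P+o(1)}$.*

### 7.2 Hypothesis Class

Assume that $0,1\in\mathcal Y$. A *pattern* of size $N$ assigns a label $\chi(\sigma,\tau)\in\mathcal Y$ to each pair of digits $0\le\sigma<\tau<N$.

Let $\chi_1,\dots,\chi_L$ be patterns of size $N$, and let $d\le N^L$. Write each level with $L$ digits in base $N$, most significant first. For levels $s<t$ whose first differing digit is the $i$-th, set $c(s,t)=\chi_i(s_i,t_i)$. The *product class* of depth $d$ consists of the functions
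$$h_b(u)=\begin{cases}b_{|u|+1}&\text{if }u\preceq b,\\ c(|b\wedge u|,|u|)&\text{otherwise,}\end{cases}\qquad b\in\{0,1\}^d.$$

**Claim 7.2.** *The product class has $M_{\mathrm{tr}}=\mathrm{LD}=d$. For real labels, a transductive adversary can force total absolute loss at least $d/2$.*

*Proof.* The adversary announces all nodes in order of level. When level $t$ begins, it has fixed $b_{\le t}$. This prefix determines the labels of all nodes of level $t$ except the node $b_{\le t}$ itself. There, both $0$ and $1$ are realizable, so the adversary can force a mistake, or a loss of at least $1/2$. Conversely, the class has $2^d$ members, so $\mathrm{LD}\le d$. ∎

### 7.3 Analysis

Fix disjoint $Y_0,Y_1\subseteq\mathcal Y$. In this subsection, all ladders are $(Y_0,Y_1)$-ladders.

We attach a number to each pattern $\chi$. For $T\subseteq\{\sigma,\dots,N-1\}$, define $\lambda(\sigma,\varnothing)=0$ and otherwise
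$$\lambda(\sigma,T)=\max\Big\{\lambda(\sigma+1,T\setminus\{\sigma\}),\ \ \mathbf 1[\sigma\in T]+\lambda(\sigma+1,T^0)+\lambda(\sigma+1,T^1)\Big\},\tag{3}$$
where $T^e=\{\tau\in T:\tau>\sigma,\ \chi(\sigma,\tau)\in Y_e\}$. We call the first option a *skip* and the second a *split*.

Let $\lambda(\chi)=\lambda(0,\{0,\dots,N-1\})$. Induction gives $\lambda(\sigma,T)\le|T|$, so $1\le\lambda(\chi)\le N$.

**Lemma 7.3 (Product bound).** *Every ladder in the product class has length at most $2L^2N^3\prod_{i=1}^L\lambda(\chi_i)$.*

*Proof.* Increasing the depth preserves ladders, so assume that $d=N^L$. Let $D=NL$.

We first show that, for any node $z$, the branches that do not extend $z$ induce at most $D$ different functions on the nodes extending $z$. For such a branch $b$ and such a node $u$, we have $h_b(u)=c(s,|u|)$, where $s=|b\wedge z|<|z|\le|u|$. Suppose that $s$ and $|z|$ first differ at digit $a$. Then $s$ and $|u|$ differ within the first $a$ digits. So the function is determined by $a$ and $s_a$, and there are at most $D$ such pairs.

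An *interval of order $i$* is the set of all levels with given first $i$ digits. Let $\Lambda_i$ be the largest length of a ladder whose nodes have levels in one interval $J$ of order $i$ and extend one node of level $\min J$. Then $\Lambda_L\le1$, and $\Lambda_0$ is the quantity to be bounded. We will show that
$$\Lambda_{i-1}\le\lambda(\chi_i)\Lambda_i+DN^2.\tag{4}$$
Iterating (4) gives $\Lambda_0\le(1+LDN^2)\prod_i\lambda(\chi_i)$, which proves the lemma.

Fix an interval of order $i-1$, and let $J_0,\dots,J_{N-1}$ be its subintervals of order $i$. A ladder has *type* $(\sigma,T)$ if its nodes extend a common node $z$ of level $\min J_\sigma$ and have levels in $\bigcup_{\tau\in T}J_\tau$. For $T=\varnothing$, this means that the ladder is empty. We claim that the length $k$ of such a ladder satisfies
$$k\le\lambda(\sigma,T)\Lambda_i+D(N-\sigma)|T|,\tag{5}$$
where $\lambda$ refers to $\chi_i$. The case $\sigma=0$ gives (4).

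We prove (5) by downward induction on $\sigma$. It is clear if $T=\varnothing$ or $k\le D$, so assume otherwise. At most $D$ branches of the ladder fail to extend $z$. Let $b$ and $b'$ be the first and last ladder branches that extend $z$. There is a set $X$ of at least $k-D$ ladder nodes on which $h_b$ takes values in $Y_0$ and $h_{b'}$ takes values in $Y_1$.

Let $v$ and $v'$ be the prefixes of $b$ and $b'$ of length $1+\max J_\sigma$.

*Case I: $v=v'$.* The functions $h_b$ and $h_{b'}$ agree on every node that does not extend $v$. So $X$ carries a ladder of type $(\sigma+1,T\setminus\{\sigma\})$.

*Case II: $v\ne v'$.* At most $\mathbf 1[\sigma\in T]\Lambda_i$ nodes of $X$ have levels in $J_\sigma$. Consider $x\in X$ with level in $J_\tau$, where $\tau>\sigma$.

If $x$ does not extend $v$, then $|b\wedge x|\in J_\sigma$, so $h_b(x)=\chi_i(\sigma,\tau)$. The same holds for $v'$ and $b'$. Since $h_b(x)\ne h_{b'}(x)$, the node $x$ extends exactly one of $v$ and $v'$. If it extends $v$, then $\chi_i(\sigma,\tau)=h_{b'}(x)\in Y_1$. If it extends $v'$, then $\chi_i(\sigma,\tau)=h_b(x)\in Y_0$. So these nodes divide into two ladders, of types $(\sigma+1,T^1)$ and $(\sigma+1,T^0)$.

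In both cases, the induction hypothesis and (3) give
$$|X|\le\lambda(\sigma,T)\Lambda_i+D(N-\sigma-1)|T|.$$
Adding $D\le D|T|$ proves (5). ∎

**Lemma 7.4 (Random patterns).** *Let the entries of $\chi$ be independent, each lying in $Y_e$ with probability at most $p_e$ for $e=0,1$. Suppose that $\alpha,\delta\in(0,1]$ satisfy*
$$p_0,p_1\le1-\delta\qquad\text{and}\qquad p_0^\alpha+p_1^\alpha\le1.$$
*Then, with probability at least $1-1/N$, we have $\lambda(\chi)\le C\delta^{-2}N^\alpha\log^3N$, where $C$ is an absolute constant.*

*Proof.* A *record* is a sequence $(\sigma_1,e_1),\dots,(\sigma_j,e_j)$ with increasing digits $\sigma_i$ and bits $e_i$. Its *weight* is $\prod_ip_{e_i}$. A digit $\tau$ *fits* the record if $\tau>\sigma_i$ and $\chi(\sigma_i,\tau)\in Y_{e_i}$ for all $i$. A record is *light* if its weight is at most $1/(2N)$, and *heavy* otherwise. Let
$$\ell=\lceil\ln(2N)/\delta\rceil,\qquad a=\lceil(\ell+1)\log(3N)\rceil.$$
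Every heavy record has length less than $\ell$.

Different digits fit a fixed record independently. So the probability that at least $a$ digits fit a given light record is at most $N^a(2N)^{-a}=2^{-a}$. There are at most $(3N)^\ell$ records of length at most $\ell$. Hence, with probability at least $1-1/N$, fewer than $a$ digits fit each light record of length at most $\ell$. Assume this event.

Unfold (3) along optimal choices, and contract the skips. This gives a binary tree in which each vertex carries the record of the splits above it. All digits in the set $T$ at a vertex fit its record. Stop unfolding whenever the record becomes light. Such a vertex contributes at most $|T|<a$ in total.

At any fixed depth, the $\alpha$-th powers of the weights sum to at most $1$. So there are at most $(2N)^\alpha$ heavy vertices at each depth, and at most $\ell(2N)^\alpha$ overall. Each contributes at most $1$ and has at most two light children. Since the root is heavy,
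$$\lambda(\chi)\le(2a+1)\,\ell\,(2N)^\alpha.\qquad∎$$

### 7.4 Proofs

*Proof of Theorem 7.1.* Let $L=P\lceil\sqrt{\log d}\,\rceil$ and $N=\lceil d^{1/L}\rceil$. Then $d\le N^L\le2^Ld$ and $N=2^{\Theta(\sqrt{\log d})}$.

For each unordered pair $E$ of labels, sample a pattern $\chi^E$ with independent entries uniform in $E$. Consider $Y_0=\{y_0\}$ and $Y_1=\{y_1\}$ with $\{y_0,y_1\}\ne E$. One of these labels has probability $0$, and the other has probability at most $1/2$. Lemma 7.4 with $\delta=1/2$ and $\alpha=1/\log N$ gives $\lambda(\chi^E)\le8C\log^3N$. For large $d$, a union bound lets us fix patterns for which all these inequalities hold.

Form the product class using each of the $P$ patterns $L/P$ times. For any pair of labels, its own pattern has $\lambda\le N$, and every other pattern obeys the bound above. By Lemma 7.3,
$$\mathrm{TD}(\mathcal H)\le2L^2N^3\cdot N^{L/P}\cdot(8C\log^3N)^L=d^{1/P+o(1)}.$$
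Claim 7.2 gives the mistake bounds. ∎

*Proof of Theorem 1.3.* Let $\mathcal Y=\{0,1/M,\dots,1\}$, $L=\lceil(\log d)^{1/(M+1)}\rceil$ and $N=2^{L^M}$. Then $d\le N^L$. Sample a pattern with independent entries satisfying
$$\Pr\big[\chi(\sigma,\tau)\ge e/M\big]=\pi_e:=2^{-L^e}\qquad(1\le e\le M).$$

For $1\le e<M$, let $Y_0$ be the set of labels below $e/M$, and $Y_1$ the set of labels above $e/M$. Their probabilities are $p_0=1-\pi_e$ and $p_1=\pi_{e+1}$. With $\alpha=2/L$, we have $\pi_e\le2^{-L}\le\alpha$, and so
$$p_0^\alpha+p_1^\alpha\le1-\alpha\pi_e+\pi_e^2\le1.$$
Apply Lemma 7.4 with $\delta=\pi_{M-1}=N^{-1/L}$. For large $d$, we obtain a single pattern that satisfies, for all these values of $e$,
$$\lambda(\chi)\le CN^{4/L}L^{3M}\le N^{5/L}.$$
Let $\mathcal H$ be the product class with $\chi_1=\dots=\chi_L=\chi$. Item 1 follows from Claim 7.2.

Now consider a ladder of length $k$ with margin $\gamma>1/M$. Each open interval $(\theta_i,\theta_i+\gamma)$ lies in $(0,1)$ and contains a number $e/M$ with $1\le e<M$. At least $k/M$ indices share the same $e$, and they carry a $(Y_0,Y_1)$-ladder for that $e$. By Lemma 7.3, for large $d$,
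$$k\le2ML^2N^8\le N^9\le2^{10(\log d)^{M/(M+1)}}.\qquad∎$$

## 8 Upper Bound

### 8.1 Statement

**Theorem 8.1.** *Fix $K\ge2$ and let $P=\binom K2$. If $\mathcal H$ has $K$ labels and $\mathrm{TD}(\mathcal H)\le k$, where $k\ge2$, then $\mathrm{LD}(\mathcal H)=O(k^{P+3}\log k)$.*

Constants in this section depend only on $K$. Fix a shattered tree of depth $d\ge k$, with witnessing functions $h_b$.

For labels $y\ne y'$, a *loose $(y,y')$-ladder* is a sequence of node–branch pairs $(u_1,b^1),\dots,(u_\ell,b^\ell)$ with $h_{b^j}(u_i)=y$ for $i<j$ and $h_{b^j}(u_i)=y'$ for $i>j$. Its even-numbered nodes and odd-numbered branches form a ladder, so $\ell\le2k+2$. Reversal exchanges $y$ and $y'$.

Let $V$ be a set of branches, $X$ a set of nodes, and $E$ an unordered pair of labels. Define $\ell_E(V,X)$ as the largest length of a loose ladder with labels $E$ in which $b^i\in V$ and $u_i\in X\cap\mathrm{path}(b^i)$ for all $i$. Let
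$$\Pi(V,X)=\prod_E\ell_E(V,X)\le(2k+2)^P.$$
This quantity is monotone in $V$ and $X$. It is at least $1$ whenever some branch of $V$ passes through a node of $X$.

We use the parameters
$$s=KP(2k+2),\qquad \delta=\frac1{17s^2},\qquad Q=\big(K^2d\lceil2d/\delta\rceil\big)^{2Pk}(d+1)^{2K},$$
$$\beta=\log(8Q)=O(k\log d),\qquad J=K^2(2k+2).$$

### 8.2 Two Nearly Unanimous Sets

The *Natarajan dimension* is the largest number $v$ of points, each with two distinct designated labels, on which all $2^v$ combinations are realized. Natarajan's lemma (1989) states that the class realizes at most $(K^2t)^v$ labelings of any $t\ge1$ points. Among $v$ such points, at least $v/P$ have the same pair of labels, and these carry a ladder. Thus $v\le Pk$.

**Claim 8.2.** *Let $V$ be a nonempty set of branches and $X$ a set of nodes. There are sets $A,B\subseteq V$, branches $a^*,b^*\in V$, and integers $n_y,n'_y$ for $y\in\mathcal Y$, such that the following hold, where*
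$$X_y=\{u\in X:h_{b^*}(u)=y\},\qquad X'_y=\{u\in X:h_{a^*}(u)=y\}.$$

1. *$|A|,|B|\ge|V|/(2Q)$.*
2. *Each branch in $A$ passes through exactly $n_y$ nodes of $X_y$, and each branch in $B$ passes through exactly $n'_y$ nodes of $X'_y$.*
3. *All but a $4\delta$ fraction of the pairs $(a,b)\in A\times B$ are* faithful, *meaning that $h_a=h_{a^*}$ on $\mathrm{path}(b)$ and $h_b=h_{b^*}$ on $\mathrm{path}(a)$.*

*Proof.* Define the distance between $a,a'\in V$ as the probability, for uniform $b\in V$, that $h_a$ and $h_{a'}$ differ somewhere on $\mathrm{path}(b)$. Let $Z\subseteq V$ be a maximal set with pairwise distances greater than $\delta$.

Sample $\lceil2d/\delta\rceil$ independent uniform branches from $V$. Their paths distinguish all members of $Z$, except with probability at most $4^de^{-2d}<1$. Natarajan's lemma therefore gives $|Z|\le(K^2d\lceil2d/\delta\rceil)^{Pk}$.

Assign to each branch of $V$ a center in $Z$ at distance at most $\delta$. With respect to their own centers, at most a $2\delta$ fraction of the pairs in $V\times V$ are unfaithful.

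Partition $V\times V$ according to the two centers and the counts in item 2. There are at most $Q$ parts, and each has the form $A\times B$. The parts of size at least $|V|^2/(2Q)$ cover at least half of all pairs. One of them has an unfaithful fraction of at most $4\delta$, and it satisfies all three items. ∎

### 8.3 An Inequality

**Claim 8.3.** *Let $\rho_{yy'}\in[0,1]$ for all ordered pairs of distinct labels. Set*
$$R_y=\prod_{y'\ne y}\rho_{yy'},\qquad C_{y'}=\prod_{y\ne y'}(1-\rho_{yy'}).$$
*Then $\min\{\sum_yR_y,\ \sum_yC_y\}\le1$.*

*Proof.* By continuity, assume that $0<\rho_{yy'}<1$, and put $t_{yy'}=(1-\rho_{yy'})/\rho_{yy'}$. Expanding the products gives
$$\frac1{R_y}\ge1+\sum_{y'\ne y}t_{yy'},\qquad \frac1{C_{y'}}\ge1+\sum_{y\ne y'}\frac1{t_{yy'}}.$$
Let $R=\sum_yR_y$, $C=\sum_yC_y$, $p_y=R_y/R$ and $q_y=C_y/C$. By the AM–GM inequality,
$$\frac1R+\frac1C=\sum_y\left(\frac{p_y^2}{R_y}+\frac{q_y^2}{C_y}\right)\ge\sum_y(p_y^2+q_y^2)+2\sum_{y\ne y'}p_yq_{y'}=2+\sum_y(p_y-q_y)^2.$$
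So $R$ and $C$ cannot both exceed $1$. ∎

### 8.4 Proof

A *history* of length $j$ for $(V,X)$ is a sequence $(u_i,b^i,y_i,y'_i)_{i\le j}$ of nodes, branches and labels $y_i\ne y'_i$, such that for each $i$:

- $h_{b^i}$ gives the label $y_i$ to $u_{i+1},\dots,u_j$ and to every node of $X$;
- $u_i$ receives the label $y'_i$ from $b^{i+1},\dots,b^j$ and from every branch of $V$.

The entries with any fixed value of $(y_i,y'_i)$ form a loose ladder. Hence every history has length at most $J$. Set
$$\theta=1-\frac1{J+2},\qquad n^*=(J+2)\big(2(J+1)\beta+1\big),\qquad c_j=\frac{\theta^{J+1-j}}{n^*}.$$
The *density* of $V$ at a string $z$ is the fraction of the branches extending $z$ that belong to $V$.

**Claim 8.4.** *Let $0\le j\le J+1$, and suppose that $(V,X)$ has a history of length $j$. Suppose that all members of $V$ and $X$ extend a string $z$, at which $V$ has density at least $2^{-j\beta}$. If every branch of $V$ passes through at least $n$ nodes of $X$, then $\Pi(V,X)\ge c_jn$.*

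*Proof.* We use downward induction on $j$. The case $j=J+1$ is vacuous. Let $j\le J$, assume that $n\ge1$, and apply Claim 8.2. Both $\sum_yn_y$ and $\sum_yn'_y$ are at least $n$.

*Step 1: recursion.* We show that, for every label $y$ and every $A'\subseteq A$ with $|A'|\ge|A|/2$,
$$\Pi(A',X_y)\ge c_jn_y.\tag{6}$$
This is clear if $n_y=0$. If $1\le n_y\le n^*$, the left side is at least $1$ and the right side is at most $1$. So assume that $n_y>n^*$.

The density of $A'$ at $z$ is at least $2^{-j\beta}/(4Q)=2\cdot2^{-(j+1)\beta}$. Walk down from $z$, always moving to a child with the largest number of branches of $A'$ below it. Stop at the first node $u\in X_y$ at which each child receives at least a quarter of these branches.

The density never decreases during the walk. It grows by a factor of at least $3/2$ whenever we pass a node of $X_y$ without stopping. So at most $2(J+1)\beta$ nodes of $X_y$ are passed. The walk follows a branch of $A'$, which has $n_y>n^*$ such nodes, so it does stop.

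One of the two edges at $u$ has a label $y'\ne y$. Let $z'$ be its endpoint, and let $V''$ and $X''$ consist of the members of $A'$ and $X_y$ that extend $z'$. Then:

- $V''$ has density at least $2^{-(j+1)\beta}$ at $z'$.
- Each branch of $V''$ passes through at least $n_y-2(J+1)\beta-1\ge\theta n_y$ nodes of $X''$.
- Appending $(u,b^*,y,y')$ to the history gives a history for $(V'',X'')$, since $u\in X$ and $b^*\in V$.

By induction, $\Pi(V'',X'')\ge c_{j+1}\theta n_y=c_jn_y$. This proves (6). The symmetric statement holds for $B$, $X'_y$ and $n'_y$.

*Step 2: choosing compatible ladders.* For each $A'$ as above, at most $s$ branches suffice to witness all the values $\ell_E(A',X_y)$. Remove such witnessing sets from $A$ repeatedly, for as long as half of $A$ remains. This gives at least $|A|/(2s)$ disjoint nonempty sets $S\subseteq A$ with $\Pi(S,X_y)\ge c_jn_y$ for all $y$. Likewise, there are at least $|B|/(2s)$ disjoint nonempty sets $S'\subseteq B$ with $\Pi(S',X'_y)\ge c_jn'_y$ for all $y$.

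The rectangles $S\times S'$ are disjoint, and $4\delta<1/(4s^2)$. So one of them contains only faithful pairs. Fix this rectangle.

*Step 3: concatenation.* Let $y\ne y'$ and $E=\{y,y'\}$. By faithfulness, every branch of $S'$ gives the label $y$ to each node of $X_y$ on a path of $S$. Similarly, every branch of $S$ gives the label $y'$ to each node of $X'_{y'}$ on a path of $S'$. So a loose $(y,y')$-ladder from $(S,X_y)$ can be followed by one from $(S',X'_{y'})$. Hence
$$\ell_E(V,X)\ge\ell_E(S,X_y)+\ell_E(S',X'_{y'}).$$

Set $\rho_{yy'}=\ell_E(S,X_y)/\ell_E(V,X)$, and define $R_y$ and $C_y$ as in Claim 8.3. For the pairs $E$ that do not contain $y$, we use monotonicity. This gives, for every $y$,
$$c_jn_y\le\Pi(S,X_y)\le R_y\,\Pi(V,X),\qquad c_jn'_y\le\Pi(S',X'_y)\le C_y\,\Pi(V,X).$$
Summing over $y$ and applying Claim 8.3 yields $c_jn\le\Pi(V,X)$. ∎

*Proof of Theorem 8.1.* Apply Claim 8.4 to the sets of all branches and all nodes, with $j=0$ and $n=d$. Since $\theta^{J+1}\ge1/e$,
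$$d\le e\,n^*(2k+2)^P=O(k^{P+3}\log d).$$
It follows that $d=O(k^{P+3}\log k)$. ∎
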